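# Design-Based Central Limit Theorems for Local Average Treatment Effects When Treatment Offers Displace Other Participants

Claude

*Autonomous unpublished manuscript*

## Abstract

Design-based inference for the local average treatment effect (LATE) in randomized controlled trials (RCTs) usually assumes that one person's offer cannot affect whether another person is treated. This fails when participants compete for seats. In this article, we assume instead that an offer either changes nothing, or moves its holder into treatment and at most $K$ others out. Who is displaced may depend on the whole assignment, and noncompliance may be two-sided. We maintain that outcomes depend only on own receipt, that the complier share stays away from zero, and standard moment and nondegeneracy conditions. We prove that under complete randomization with $K=o(\sqrt n)$, the usual covariate-adjusted estimator is asymptotically normal about the average effect for the compliers at the realized assignment. Its usual standard error remains conservative, because the variance term created by displacement never exceeds the heterogeneity term that the standard error omits. The order $\sqrt n$ is sharp, and the realized estimand cannot in general be replaced by a fixed one. Standard stable-matching and competitive-price models of a lump-sum voucher have $K=1$, with any number of schools. We also treat designs with a fixed number of blocks, and clustered designs in which whole clusters compete.

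## 1. Introduction

Design-based methods justify the analysis of an RCT by the random assignment alone (Neyman, 1923; Li and Ding, 2017). Schochet (2024) develops these methods for trials with noncompliance. He proves finite-population central limit theorems (CLTs) for the covariate-adjusted LATE estimator, gives conservative variance estimators, and applies them to a private school voucher experiment in New York City.

Like the framework of Angrist et al. (1996), his theory assumes that treatment receipt depends only on a person's own assignment. The voucher setting shows how demanding this is. A student who uses a voucher takes a seat, and the student who loses that seat may take another, so that a third returns to public school. Such a chain can end anywhere in the sample, and its path depends on all the other offers. The analyst usually sees none of it.

This article asks whether the standard analysis survives such competition. We replace the no-interference assumption on receipt with a displacement condition: an offer either changes nothing, or moves its holder into treatment and at most $K$ others out. We keep the assumption that outcomes depend only on own receipt. The estimand is the average effect for the persons whose receipt hinges on their own offer, given the offers actually made to the others.

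Under complete randomization, a nonvanishing complier share, and moment and nondegeneracy conditions, we obtain three results.

1. If $K=o(\sqrt n)$, the usual estimator is asymptotically normal. Its variance is Schochet's formula plus one new term, a sum over pairs of competing noncompliers.
2. The new term never exceeds the unidentified heterogeneity term in that formula. Hence the usual confidence interval is asymptotically valid without modification, and without data on preferences, capacities or prices.
3. Coverage can fail when $K$ is an arbitrarily small multiple of $\sqrt n$, and when offers draw other people into treatment. The Cauchy–Schwarz refinement of the standard error remains valid under displacement, but the sharper bound of Aronow et al. (2014) does not.

Section 2 reviews related work. Section 3 gives the framework and main theorems, and Section 4 extends them to blocked and clustered RCTs. Section 5 examines sharpness. Section 6 verifies the displacement condition for voucher markets, and Section 7 concludes. Proofs are in the appendix.

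## 2. Related literature

The starting point is finite-population LATE inference without interference (Li and Ding, 2017; Schochet, 2024; Aronow et al., 2024). Work on noncompliance with interference has mostly relied on independent groups (Kang and Imbens, 2016; Imai et al., 2021; Vazquez-Bare, 2023) or on an observed network (Hoshino and Yanagi, 2024). We take from Imai et al. (2021) the idea of compliance types that depend on others' assignments. They also consider the restriction that a noncomplier's assignment affects no one else's receipt. De Chaisemartin and Behaghel (2020) prove a CLT for many independent randomized waiting lists. Bengtsson and Engström (2026) study what two-stage least squares identifies under capacity constraints.

Two papers are closest to ours. Sävje et al. (2021) define the assignment-conditional effects whose ratio is our estimand. They prove consistency for expected effects when a vanishing fraction of pairs can ever be affected by a common assignment, and show that conventional variance estimators can be too small. A single queue for seats violates their condition. Munro et al. (2023) prove a CLT for market experiments with independently sampled agents and a fixed number of prices that have a smooth, unique mean-field limit. Their intervals for the expected direct effect use estimated price elasticities. Other CLTs under interference assume approximately local dependence (Chin, 2018; Leung, 2022) or a graph limit (Li and Wager, 2022; Park and Wager, 2026).

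These last papers allow outcome spillovers, which we exclude. In exchange, we need no sampling model, network, smoothness or large-market limit, and we validate the conventional standard error. Sources for the proof techniques are given in Remark 3.

## 3. Design-based framework for LATE estimation with displacement

Consider $n$ persons with assignments $\mathbf T=(T_1,\dots,T_n)$, where $T_i=1$ denotes an offer of treatment. Each $\mathbf t\in\{0,1\}^n$ determines a receipt vector $\mathbf D(\mathbf t)\in\{0,1\}^n$. We observe $d_i=D_i(\mathbf T)$, an outcome $y_i$, and a row vector $\mathbf x_i$ of baseline covariates. Only $\mathbf T$ is random.

Write $\mathbf t^{j\to t}$ for $\mathbf t$ with coordinate $j$ set to $t$, and $\mathbf t^{S\to t}$ when this is done for every $j\in S$. Throughout, $\epsilon>0$ is a fixed constant.

*(C1): Outcomes depend on own receipt.* There are fixed numbers $Y_i(0),Y_i(1)$ with $y_i=Y_i(d_i)$. We write $\tau_i=Y_i(1)-Y_i(0)$.

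*(C2): Complete randomization.* A uniformly chosen set of $n^1=np$ persons receives offers, where $\epsilon\le p\le1-\epsilon$. We write $n^0=n-n^1$.

*(C3): Displacement.* For every $\mathbf t$ and $j$, the change from $\mathbf t^{j\to0}$ to $\mathbf t^{j\to1}$ has one of two results. Either $\mathbf D$ is unchanged, or $D_j$ rises from 0 to 1, no other coordinate rises, and at most $K$ coordinates fall.

For $K=0$, (C3) is the usual combination of monotonicity and no interference in receipt. In general it says that participants are substitutes, and that the allocation is non-bossy in the sense of Satterthwaite and Sonnenschein (1981).

### 3.1. Estimands

Let $D_i^t=D_i(\mathbf T^{i\to t})$ be the receipt of person $i$ under assignment $t$, holding the other assignments at their realized values. Define

$$A_i=D_i^0,\qquad N_i=1-D_i^1,\qquad C_i=D_i^1-D_i^0 .$$

These indicate always-takers, never-takers and compliers. A person's type can depend on every assignment except their own. The intention-to-treat (ITT) estimands and the LATE are

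$$\tau_{ITT}(\mathbf T)=\frac1n\sum_iC_i\tau_i,\qquad \pi_{ITT}(\mathbf T)=\frac1n\sum_iC_i,\qquad \tau_{10}(\mathbf T)=\frac{\sum_iC_i\tau_i}{\sum_iC_i}.\tag{1}$$

Thus $\tau_{10}(\mathbf T)$ is the equally weighted mean effect for the compliers in the experiment that took place. It is the usual finite-population LATE when $K=0$. It does not measure the effect of scaling up the program, which would also count the losses of displaced persons.

*(C4): Nonvanishing complier share.* $P(\pi_{ITT}(\mathbf T)\ge\epsilon)\to1$ as $n\to\infty$.

### 3.2. Estimators

Regress $y_i$ and $d_i$ separately on $(1,T_i,\mathbf x_i)$ by least squares, and let $\hat{\boldsymbol\beta}$ and $\hat{\boldsymbol\gamma}$ be the covariate coefficients. With superscripts denoting means in the two arms, the estimator studied by Schochet (2024) is

$$\hat\tau_{10}=\frac{\hat\tau_{ITT}}{\hat\pi_{ITT}}=\frac{(\bar y^1-\bar y^0)-(\bar{\mathbf x}^1-\bar{\mathbf x}^0)\hat{\boldsymbol\beta}}{(\bar d^1-\bar d^0)-(\bar{\mathbf x}^1-\bar{\mathbf x}^0)\hat{\boldsymbol\gamma}}.\tag{2}$$

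This is two-stage least squares. The covariates may be omitted.

### 3.3. Asymptotic results

We consider a sequence of finite populations in which all quantities, including $\mathbf D$ and $K$, may depend on $n$.

*(C5): Moments.* For some $r>2$, $n^{-1}\sum_i(|Y_i(0)|^r+|Y_i(1)|^r+\|\mathbf x_i\|^r)$ is bounded. The number of covariates is fixed. With $\tilde{\mathbf x}_i=\mathbf x_i-\bar{\mathbf x}$, the eigenvalues of $\mathbf S_x=n^{-1}\sum_i\tilde{\mathbf x}_i'\tilde{\mathbf x}_i$ are at least $\epsilon$.

*(C6): Limited displacement per offer.* $K=o(\sqrt n)$.

To define the variance, let $P_*$ and $E_*$ refer to independent assignment with the same rate $p$. This is only a device, and the theorems concern the actual design $P$. Put

$$\pi_*=E_*\pi_{ITT}(\mathbf T),\quad \tau_*=\frac{E_*\tau_{ITT}(\mathbf T)}{\pi_*},\quad \boldsymbol\beta=\mathbf S_x^{-1}\frac1n\sum_i\tilde{\mathbf x}_i'E_*y_i,\quad \boldsymbol\gamma=\mathbf S_x^{-1}\frac1n\sum_i\tilde{\mathbf x}_i'E_*d_i .$$

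Let $e_i(d)=Y_i(d)-\tau_*d-\mathbf x_i(\boldsymbol\beta-\tau_*\boldsymbol\gamma)$ and $\mu^t=n^{-1}\sum_iE_*e_i(D_i^t)$. The linearized residuals and centered effects are

$$R_i(t)=\frac{e_i(D_i^t)-\mu^t}{\pi_*},\qquad \theta_i=\frac{e_i(1)-e_i(0)}{\pi_*}=\frac{\tau_i-\tau_*}{\pi_*}.$$

The residual variances and the heterogeneity term are

$$S_R^2(t)=\frac1n\sum_iE_*R_i(t)^2,\qquad S^2(\tau_{10})=\frac1n\sum_iE_*\{R_i(1)-R_i(0)\}^2 .$$

One new object is needed. An always-taker $i$ with an offer and a never-taker $j$ without one are *rivals*, written $i\sim j$, if transferring the offer from $i$ to $j$ changes $\mathbf D$. Changing either assignment alone has no effect, but changing both moves $j$ in and $i$ out. Summing over unordered pairs, define

$$\Lambda=\frac1nE_*\sum_{\{i,j\}:\,i\sim j}\theta_i\theta_j,\qquad V=\frac{S_R^2(1)}{n^1}+\frac{S_R^2(0)}{n^0}-\frac{S^2(\tau_{10})}{n}+\frac{2\Lambda}{n}.\tag{3}$$

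*(C7): Nondegeneracy.* $\liminf nV>0$.

**Theorem 1.** Under (C1)–(C6), $nV=O(1)$ and $\hat\tau_{10}-\tau_{10}(\mathbf T)=O_p(n^{-1/2})$. If (C7) also holds, then

$$\frac{\hat\tau_{10}-\tau_{10}(\mathbf T)}{\sqrt V}\xrightarrow{d}N(0,1).$$

*Remark 1.* The first three terms of $V$ have the form of equation (13) in Schochet (2024). The fourth vanishes if $K=0$, if noncompliance is one-sided, or if effects are constant. Otherwise it can have either sign and the same order as the other terms.

*Remark 2.* Condition (C6) limits the number of persons displaced by one offer at one assignment vector. It does not limit the number who could be displaced at some assignment vector. In a queue, $K=1$, yet the first person's offer can affect a positive fraction of the sample.

*Remark 3.* The estimation error in each arm is, under $P_*$, a martingale when assignments are revealed in a suitable adaptive order. This part of the proof is related to the principle of deferred decisions (Knuth, 1976) and to the stopping-set argument of Baldin and Reiß (2016). The two arms need different orders, however, so martingale theory does not give their joint distribution.

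The main step is to show that the graph of rivals has geometric degree tails, and that changing one assignment alters it only by adding or deleting vertices. We then use a differential equation for the characteristic function, in the style of Tikhomirov (1980) and Comets and Janžura (1998). We also borrow a bounded-degree approximation from Kasiviswanathan et al. (2013), and pass to complete randomization by an equicontinuity argument in the style of Steck (1957).

### 3.4. Variance estimation

Let $s_R^2(t)$ be the sample variance in arm $t$ of

$$\frac{y_i-\mathbf x_i\hat{\boldsymbol\beta}-\hat\tau_{10}(d_i-\mathbf x_i\hat{\boldsymbol\gamma})}{\hat\pi_{ITT}}.\tag{4}$$

Apart from negligible degrees-of-freedom corrections, Schochet (2024) uses

$$\hat V=\frac{s_R^2(1)}{n^1}+\frac{s_R^2(0)}{n^0}\qquad\text{and}\qquad\hat V_{CS}=\hat V-\frac{\{s_R(1)-s_R(0)\}^2}{n}.\tag{5}$$

Let $z$ be the $1-\alpha/2$ standard normal quantile.

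**Theorem 2.**

(a) Under (C1) and (C3), whenever the terms of (3) are defined, and for every $n$ and $K$,

$$S^2(\tau_{10})-2\Lambda\ \ge\ \{S_R(1)-S_R(0)\}^2.\tag{6}$$

(b) Under (C1)–(C6), $s_R^2(t)-S_R^2(t)\xrightarrow{p}0$. If (C7) also holds, then

$$\liminf_{n\to\infty}P\Big(|\hat\tau_{10}-\tau_{10}(\mathbf T)|\le z\sqrt{\hat V_{CS}}\Big)\ge1-\alpha,$$

and the same is true with $\hat V$.

*Remark 4.* Omitting the heterogeneity term is usually regarded as a cost of not observing both potential outcomes. Inequality (6) shows that the omission also covers all the additional variance caused by displacement.

## 4. Extensions to blocked and clustered designs

### 4.1. Blocked RCTs

Suppose there is a fixed number $h$ of blocks, with sizes $n_b$ and shares $q_b=n_b/n\ge\epsilon$. Each block is completely randomized, independently, with $n_b^1=n_bp_b$ offers and $\epsilon\le p_b\le1-\epsilon$. Persons in different blocks may displace one another.

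Estimate $\hat{\boldsymbol\beta}$ and $\hat{\boldsymbol\gamma}$ with block-by-arm intercepts, and replace each difference in (2) by the $q_b$-weighted mean of the block differences. The estimand remains (1).

In Section 3.3, let $P_*$ use the block rates, and compute $\bar{\mathbf x}$ and $\mu^t$ within blocks. Let $S_{R,b}^2(t)$ and $S_b^2(\tau_{10})$ be the corresponding averages within block $b$, and define

$$V=\sum_bq_b^2\left\{\frac{S_{R,b}^2(1)}{n_b^1}+\frac{S_{R,b}^2(0)}{n_b^0}-\frac{S_b^2(\tau_{10})}{n_b}\right\}+\frac{2\Lambda}{n}.\tag{7}$$

Let $s_{R,b}^2(t)$ be the sample variance of (4) in block $b$ and arm $t$, using the pooled estimates. Set

$$\hat V_{Block}=\big(\sqrt{\hat v_1}+\sqrt{\hat v_0}\big)^2,\qquad \hat v_t=\sum_bq_b^2\Big(\frac1{n_b^t}-\frac1{n_b}\Big)s_{R,b}^2(t).\tag{8}$$

**Theorem 3.** For this design, assume (C1) and (C3)–(C7). Then $\{\hat\tau_{10}-\tau_{10}(\mathbf T)\}/\sqrt V\xrightarrow{d}N(0,1)$. The interval $\hat\tau_{10}\pm z\hat V_{Block}^{1/2}$ covers $\tau_{10}(\mathbf T)$ with asymptotic probability at least $1-\alpha$.

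For $h=1$, (8) equals $\hat V_{CS}$. With a common assignment rate, the arithmetic–geometric mean inequality shows that (8) is at most the conventional estimator

$$\sum_bq_b^2\{s_{R,b}^2(1)/n_b^1+s_{R,b}^2(0)/n_b^0\},\tag{9}$$

which is therefore valid too. With unequal rates, (9) can be too small, as Theorem 4(d) shows.

### 4.2. Clustered RCTs

Schochet and Chiang (2011) distinguish a cluster's participation from its members' receipt. Suppose that $m$ clusters are randomized, and that their binary participation decisions $B_j(\mathbf t)$ satisfy (C3). For example, schools may compete for a provider's limited capacity.

Assume that a cluster's mean outcome and mean receipt are fixed functions $\bar Y_j(B_j)$ and $\bar D_j(B_j)$ of its own participation. With $C_j$ indicating a complier cluster, let

$$\tau_{1100}(\mathbf T)=\frac{m^{-1}\sum_jC_j\{\bar Y_j(1)-\bar Y_j(0)\}}{m^{-1}\sum_jC_j\{\bar D_j(1)-\bar D_j(0)\}}.\tag{10}$$

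Under individual monotonicity and exclusion, this averages effects over complier individuals in complier clusters, with weights inversely proportional to cluster size.

**Corollary 1.** Take clusters as units. Replace $Y_i(d)$ and $d$ by $\bar Y_j(d)$ and $\bar D_j(d)$ in the estimators and residuals. Use the numerator and denominator of (10) as the ITT estimands, and set $\theta_j=\{e_j(1)-e_j(0)\}/\pi_*$. If the conditions of Theorem 3 hold at the cluster level, including $K=o(\sqrt m)$, then its conclusions hold for $\tau_{1100}(\mathbf T)$.

## 5. Sharpness analysis

We examine the limits of these results with explicit populations, constructed in Appendix D. None uses covariates.

**Theorem 4.**

(a) *The order in (C6) is sharp.* For every $c>0$ and $\alpha\in(0,1)$, there is a sequence with bounded outcomes and $K\le c\sqrt n$ that satisfies all the other conditions, but for which $\hat\tau_{10}\pm z\hat V^{1/2}$ has asymptotic coverage below $1-\alpha$.

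(b) *The direction of the spillover matters.* If (C3) is changed to let an offer draw up to four other persons into treatment, the asymptotic variance can be $11/8$ times that estimated by $\hat V$.

(c) *The Cauchy–Schwarz bound is attained, and the quantile bound fails.* There is a sequence satisfying (C1)–(C7), with $K=1$, for which (6) is an equality. The variance bound of Aronow et al. (2014), applied to its two residual distributions, equals $25V/27$.

(d) *Unequal block rates matter.* There is a sequence satisfying the conditions of Theorem 3, with $K=1$ and $h=2$, for which the ratio of (9) to $V$ has a probability limit below one.

(e) *The estimand must be allowed to depend on the assignment.* There is a single queue satisfying (C1)–(C6) for which the probability that $\hat\tau_{10}\pm z\hat V^{1/2}$ contains $a_n$ tends to zero, for every nonrandom sequence $a_n$.

## 6. Application to voucher markets

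Let $D_i=1$ mean that student $i$ attends some private school, as in Schochet's application. Consider two standard allocation models.

*Admission by priority.* Schools have capacities and strict priorities. Student $i$ has a strict ranking of private schools and prefers the first $\ell_i(t_i)$ of them to public school, where $\ell_i(0)\le\ell_i(1)$. The resulting matching is stable.

*Admission by price.* Placing student $i$ in seat $s$ produces surplus $v_{is}+c_it_i$, where $c_i\ge0$ is the voucher's value. The allocation maximizes total surplus, as competitive equilibria do (Shapley and Shubik, 1971). For each $\mathbf t$, all maximizing allocations are assumed to enroll the same students.

**Proposition 1.** Both models satisfy (C3) with $K=1$, for any number of schools. The market may include students outside the study.

This follows from familiar comparative statics for matching (Roth and Sotomayor, 1990), and Appendix E gives a proof. In these markets, (C3) and (C6) therefore hold automatically, however long the chains of reassignment are.

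Both models describe a voucher that makes private schooling more attractive without changing the choice among private schools. A voucher that leads an already enrolled student to switch schools can violate (C3). Condition (C1) also remains substantive, since it excludes peer effects and differences in effectiveness among private schools.

## 7. Conclusions

Competition for treatment need not invalidate the standard design-based LATE analysis. Suppose outcomes depend on own receipt, offers can only displace others, and each offer displaces $o(\sqrt n)$ persons. Under the stated design and regularity conditions, the usual interval then covers the average effect for the realized compliers.

For practice, the results support the estimators in (5), and the estimator in (8) when assignment rates vary across blocks. They also caution against sharper variance bounds when seats are scarce. Weak instruments, a growing number of blocks, and competition among individuals from different randomized clusters are not covered here.

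# Appendix: Proofs

We work with the blocked design, which includes $h=1$, and write $p_i$ for the assignment rate of person $i$. Let $\mathbf t^{(j)}$ be $\mathbf t$ with coordinate $j$ reversed, and let $\Delta_jF=F(\mathbf T^{j\to1})-F(\mathbf T^{j\to0})$. The symbol $\lesssim$ hides constants depending only on $\epsilon$, $h$, moment exponents, and stated bounds.

A *score* $f$ is a nonrandom array $(f_i(0),f_i(1))_{i\le n}$. Define

$$\|f\|_r^r=\frac1n\sum_i\{|f_i(0)|^r+|f_i(1)|^r\},\qquad M_t(f)=\frac1{\sqrt n}\sum_i(T_i-p_i)f_i(D_i^t).$$

We use the Efron–Stein inequality in the form $\operatorname{Var}_*F\le\frac14\sum_jE_*(\Delta_jF)^2$ (Efron and Stein, 1981; Steele, 1986).

## A. Consequences of the displacement condition

Condition (C3) has three immediate consequences.

- *Substitution:* $D_i$ is nonincreasing in $t_j$ for $j\ne i$.
- *Non-bossiness:* if reversing $t_j$ leaves $D_j$ unchanged, it leaves $\mathbf D$ unchanged. This applies when $j$ is a noncomplier, and when an offer is withdrawn from a nonrecipient.
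- *Duality:* the map $\mathbf t\mapsto\mathbf 1-\mathbf D(\mathbf 1-\mathbf t)$ also satisfies (C3). It exchanges the two arms, exchanges always-takers with never-takers, and preserves rivalry.

Call a family $(g_i)$ *predictable* if the assignments can be revealed one at a time so that both the next person $i$ and the value $g_i$ are determined by the assignments already revealed.

**Lemma A.1.**

(a) Fix $t$ and a set $S$, possibly empty. The pairs $\big(D_i^t(\mathbf T^{S\to0}),D_i^t(\mathbf T^{S\to1})\big)$, $i\notin S$, form a predictable family.

(b) Changing the assignments of never-takers does not change the set of never-takers. The same holds for always-takers.

*Proof.* By duality it suffices to treat $t=1$ and never-takers. Fix some of the assignments, and let $\mathbf t^+$ be the completion that gives offers to everyone else. There are two cases.

1. Some unfixed $i$ has $D_i(\mathbf t^+)=1$. By substitution, $D_i^1=1$ for every completion.
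2. Every unfixed $i$ has $D_i(\mathbf t^+)=0$. Withdrawing their offers one at a time never changes $\mathbf D$. Hence $D_i^1=0$ for every unfixed $i$ and every completion.

For (a), fix the revealed assignments and set those in $S$ to 1. In case 1, both entries for the person found equal 1, by substitution, and we reveal that person. In case 2, the second entry is 0 for everyone remaining. Applying the dichotomy again with $S$ set to 0 then gives a person whose first entry is also known.

For (b), take $S$ empty and repeatedly reveal the lowest-numbered person given by case 1. When no such person remains, the unrevealed persons are exactly the never-takers. The procedure has not used their assignments. ∎

Under $P_*$, a sum $\sum_i(T_i-p_i)g_i$ with predictable $(g_i)$ is the final value of a martingale. Therefore $E_*M_t(f)=0$, and for two scores in the *same* arm,

$$E_*[M_t(f)M_t(g)]=\frac1n\sum_ip_i(1-p_i)E_*[f_i(D_i^t)g_i(D_i^t)].\tag{A.1}$$

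Let $\mathcal H(\mathbf t)$ consist of the always-takers with offers and the never-takers without offers. Rivalry defines a graph on $\mathcal H(\mathbf t)$. Let $k_i$ be the degree of $i$, with $k_i=0$ outside $\mathcal H$.

**Lemma A.2.**

(a) Reversing the assignment of $j\in\mathcal H(\mathbf t)$ turns the rivals of $j$ into compliers and changes no other type.

(b) For any $l$, the graphs at $\mathbf t$ and $\mathbf t^{(l)}$ agree on their common vertices. These vertices keep their assignments and types.

(c) $P_*(k_i\ge m)\le2(1-\epsilon)^m$ for all $i$ and $m\ge1$.

(d) Let $\nu_j$ be the number of persons whose type differs between $\mathbf T^{j\to0}$ and $\mathbf T^{j\to1}$. Then $E_*\nu_j^2\lesssim(K+1)^2$.

*Proof.* Let $i$ be an always-taker with an offer and $j$ a never-taker without one. Let $\mathbf t'$ transfer the offer from $i$ to $j$. By non-bossiness, $\mathbf D(\mathbf t^{(i)})=\mathbf D(\mathbf t^{(j)})=\mathbf D(\mathbf t)$. Comparing $\mathbf t'$ with each of $\mathbf t^{(i)}$ and $\mathbf t^{(j)}$ in (C3) gives

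$$i\sim j\iff D_i(\mathbf t')=0\iff D_j(\mathbf t')=1.\tag{A.2}$$

(a) By duality, let $j$ be a never-taker. Giving $j$ an offer preserves the never-takers, by Lemma A.1(b), and creates no always-takers, by substitution. An always-taker $i$ loses that status exactly when $D_i=0$ at $(t_i,t_j)=(0,1)$. If $i$ has no offer, this is impossible because $\mathbf D(\mathbf t^{(j)})=\mathbf D(\mathbf t)$. If $i$ has an offer, it is equivalent to $i\sim j$, by (A.2).

(b) The type of $l$ does not depend on $t_l$, so $l$ is not a common vertex. Common vertices therefore keep their assignments, and hence their types. For a common pair $i,j$, the indicator of rivalry equals both $1-D_i(\mathbf t')$ and $D_j(\mathbf t')$. The first expression is nondecreasing in $t_l$ and the second is nonincreasing. The indicator is thus constant.

(c) Condition on the set $\mathcal N$ of never-takers and on all assignments outside it. By Lemma A.1(b), the assignments inside $\mathcal N$ remain independent with their original probabilities. Let $\mathbf t^0$ withdraw all offers in $\mathcal N$. For $i\notin\mathcal N$, put

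$$J=\{j\in\mathcal N:\ D_i^0((\mathbf t^0)^{(j)})=0\}.$$

This set is fixed under the conditioning.

Suppose that $i$ is an always-taker with an offer. By substitution, no member of $J$ has an offer. Moreover, every rival $j$ of $i$ belongs to $J$. To see this, withdraw the offers in $\mathcal N$ one at a time. Both $i$ and $j$ stay in $\mathcal H$, so by (b) they are still rivals at $\mathbf t^0$, and (A.2) applies.

Thus $k_i\ge m$ requires that $|J|\ge m$ and that nobody in $J$ has an offer. This has conditional probability at most $(1-\epsilon)^m$. The case in which $i$ is a never-taker is dual.

(d) For $i\ne j$, let $g_i=-\Delta_jD_i^1\in\{0,1\}$. This family is predictable by Lemma A.1(a), and $\sum_iT_ig_i\le K$ by (C3). The martingale $U=\sum_i(T_i-p_i)g_i$ satisfies

$$E_*U^2\le E_*\sum_ip_ig_i=E_*\sum_iT_ig_i\le K.$$

Since $\epsilon\sum_ig_i\le K+|U|$, we have $E_*(\sum_ig_i)^2\lesssim(K+1)^2$. Changes in $D_i^0$ are bounded by duality. ∎

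The next lemma substitutes for (A.1) under the actual design.

**Lemma A.3.** Let $S$ be a fixed set with at most $\sqrt n$ members in each block. In each block, independently assign $n_b^1$ offers uniformly among the persons outside $S$. If $(g_i)_{i\notin S}$ is predictable and $\rho>2$, then for all large $n$,

$$E\Big|\frac1{\sqrt n}\sum_{i\notin S}(T_i-p_i)g_i\Big|\lesssim\Big(\frac1n\sum_{i\notin S}E|g_i|^\rho\Big)^{1/\rho}.$$

*Proof.* It suffices to treat one block. Let $I_1,\dots,I_m$ be its members outside $S$, in the order revealed. Let $\hat p_l$ be the fraction of offers among $I_l,\dots,I_m$. This fraction is known just before $T_{I_l}$ is revealed, and it is the conditional probability that $T_{I_l}=1$.

Consequently $(T_{I_l})$ has the law of draws without replacement. Since $|n_b^1/m-p_b|\lesssim n^{-1/2}$, we get $E(\hat p_l-p_b)^2\lesssim(m-l+1)^{-1}$.

The martingale $\sum_l(T_{I_l}-\hat p_l)g_{I_l}$ has second moment at most $\sum_iEg_i^2$, which is enough. For the remaining term, let $\rho'=\rho/(\rho-1)<2$. Hölder's inequality gives

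$$E\sum_l|\hat p_l-p_b||g_{I_l}|\lesssim\Big(\sum_iE|g_i|^\rho\Big)^{1/\rho}\Big(\sum_{l\le n}l^{-\rho'/2}\Big)^{1/\rho'}\lesssim\sqrt n\Big(\frac1n\sum_iE|g_i|^\rho\Big)^{1/\rho}.\qquad∎$$

## B. A joint CLT for the two arms

Let $Z_b=n^{-1/2}\sum_{i\in b}(T_i-p_b)$, which is zero under $P$. Write $\iota=\sqrt{-1}$.

**Proposition B.1.** Assume (C3) and (C6). Let $W=M_1(f)+M_0(g)$, where $\|f\|_r$ and $\|g\|_r$ are bounded for some $r>2$. Put

$$\sigma^2(W)=\min_{\lambda_1,\dots,\lambda_h}E_*\Big(W-\sum_b\lambda_bZ_b\Big)^2.$$

Then, under the blocked design, $Ee^{\iota W}-e^{-\sigma^2(W)/2}\to0$.

The proof has three steps.

### B.1. Bounded scores under independent assignment

Assume the scores are uniformly bounded, and put $\kappa=(K+1)/\sqrt n\le1$. We show that

$$\big|E_*e^{\iota W}-e^{-E_*W^2/2}\big|\lesssim\sqrt\kappa.\tag{B.1}$$

Write $W=L+X$, where

$$L=\frac1{\sqrt n}\sum_i(T_i-p_i)c_i,\qquad X=\frac1{\sqrt n}\sum_iw_i,\qquad w_i=(T_i-p_i)u_i,$$

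with $c_i=f_i(1)+g_i(0)$ and $u_i=\{f_i(0)-f_i(1)\}N_i+\{g_i(1)-g_i(0)\}A_i$. Thus $L$ is a sum of independent terms, and $X$ involves only noncompliers.

*An exact identity.* Since $u_i$ does not depend on $T_i$, every function $F$ satisfies $E_*[w_iF]=p_i(1-p_i)E_*[u_i\Delta_iF]$. Evaluate the never-taker part on the event $T_i=0$ and the always-taker part on the event $T_i=1$. This gives

$$E_*[XF]=-\frac1{\sqrt n}E_*\sum_{i\in\mathcal H}w_i\{F(\mathbf T^{(i)})-F(\mathbf T)\}.\tag{B.2}$$

Fix $s\in[0,1]$. By Lemma A.2(a), reversing the assignment of $i\in\mathcal H$ changes $L+sX$ by $\delta_i/\sqrt n$, where

$$\delta_i=(1-2T_i)(c_i+su_i)-s\sum_{j\sim i}w_j .$$

In particular $|\delta_i|\lesssim1+k_i$. Define

$$\Gamma_s=-\frac1n\sum_{i\in\mathcal H}w_i\delta_i=\frac1n\sum_{i\in\mathcal H}w_i(2T_i-1)(c_i+su_i)+\frac{2s}n\sum_{\{i,j\}:\,i\sim j}w_iw_j.\tag{B.3}$$

Taking $F=L+sX$ in (B.2) gives $E_*\Gamma_s=E_*[XL]+sE_*X^2$, which is bounded by (A.1).

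Now let $\phi(s)=E_*e^{\iota(L+sX)}$, and take $F=e^{\iota(L+sX)}$ in (B.2). We have $|e^{\iota x}-1-\iota x|\le x^2/2$, and $E_*k_i^2\lesssim1$ by Lemma A.2(c). Hence

$$\phi'(s)=-E_*\big[\Gamma_se^{\iota(L+sX)}\big]+O(n^{-1/2}).\tag{B.4}$$

*Concentration of $\Gamma_s$.* Reversing any assignment $T_j$ adds or deletes at most $1+\nu_j$ vertices of the graph. By Lemma A.2(b), the weights and edges among the common vertices are unchanged. Efron–Stein and Lemma A.2(d) therefore show that the first term on the right of (B.3) has standard deviation $O(\kappa)$.

For the second term, treat the positive and negative parts of $w_iw_j$ separately. Let $Q$ be the total of either set of nonnegative edge weights. Let $Q_m$ be the largest total weight of a subgraph whose degrees are all at most $m$.

Adding a vertex raises $Q_m$ by an amount between 0 and $O(m)$. Thus $|\Delta_jQ_m|\lesssim m(1+\nu_j)$, and $Q_m/n$ has standard deviation $O(m\kappa)$. Deleting all vertices of degree above $m$ shows that

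$$0\le Q-Q_m\lesssim\sum_ik_i\mathbb 1(k_i>m)\le\frac1m\sum_ik_i^2 .$$

It follows that $E_*|Q-E_*Q|/n\lesssim m\kappa+1/m$. Choosing $m=\lceil\kappa^{-1/2}\rceil$ yields $E_*|\Gamma_s-E_*\Gamma_s|\lesssim\sqrt\kappa$, uniformly in $s$.

*Integration.* Equation (B.4) becomes

$$\phi'(s)=-\{E_*[XL]+sE_*X^2\}\phi(s)+O(\sqrt\kappa).$$

Because $L$ has independent terms of size $O(n^{-1/2})$, we have $\phi(0)=e^{-E_*L^2/2}+O(n^{-1/2})$. Integrating from 0 to 1 proves (B.1).

### B.2. Bounded scores under the blocked design

Subtract from $W$ its $P_*$-projection on $Z_1,\dots,Z_h$. This leaves $W$ unchanged under $P$. It also keeps the scores bounded, because the $Z_b$ are independent with variances bounded below. We may therefore assume that $W$ is uncorrelated with every $Z_b$.

It suffices to consider subsequences on which $E_*W^2\to\sigma^2$ and the variances of the $Z_b$ converge. Applying (B.1) to all linear combinations shows that $(W,Z_1,\dots,Z_h)$ converges under $P_*$ to a vector of independent normals. Hence, for fixed $\eta\in(0,1)$,

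$$E_*\big[e^{\iota W}\mid 0\le Z_b\le\eta\text{ for all }b\big]\to e^{-\sigma^2/2}.\tag{B.5}$$

The conditional law in (B.5) is a mixture of blocked designs with $n_b^1+m_b$ offers, where $0\le m_b\le\eta\sqrt n$. We couple each of them with $P$. Choose $S$ uniformly with $m_b$ members in block $b$, and assign $n_b^1$ offers uniformly among the others. Then $\mathbf T^{S\to0}$ has law $P$, and $\mathbf T^{S\to1}$ follows the design with the additional offers.

Condition on $S$. Its members contribute $O(\eta)$ to $W(\mathbf T^{S\to1})-W(\mathbf T^{S\to0})$. For $i\notin S$, put

$$\chi_i^t=D_i^t(\mathbf T^{S\to0})-D_i^t(\mathbf T^{S\to1})\in\{0,1\}.$$

For each $t$ this family is predictable, by Lemma A.1(a). Adding the offers in $S$ one at a time shows that $\sum_{i\notin S}\mathbb 1(T_i=t)\chi_i^t\le K|S|$. Therefore

$$\epsilon\sum_{i\notin S}\chi_i^t\le K|S|+\Big|\sum_{i\notin S}(T_i-p_i)\chi_i^t\Big|,$$

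and Lemma A.3 gives $n^{-1}\sum_iE\chi_i^t\lesssim\kappa$.

The contribution of persons outside $S$ is a sum of two terms $n^{-1/2}\sum_i(T_i-p_i)a_i^t\chi_i^t$, with bounded constants $a_i^t$. A second application of Lemma A.3, with $\rho=3$, gives

$$E\big|W(\mathbf T^{S\to1})-W(\mathbf T^{S\to0})\big|\lesssim\eta+\kappa^{1/3},$$

uniformly in $(m_b)$. So $Ee^{\iota W}$ is within $O(\eta+\kappa^{1/3})$ of the left side of (B.5). Let $n\to\infty$ and then $\eta\to0$.

### B.3. Unbounded scores

Clip the scores at $\pm B$ and fix $\rho\in(2,r)$. The remainders have $\|\cdot\|_\rho^\rho\lesssim B^{\rho-r}$. By Lemma A.3 with $S$ empty, the resulting change in $W$ tends to zero in $L^1(P)$ as $B\to\infty$, uniformly for large $n$. By (A.1) it also tends to zero in $L^2(P_*)$, and therefore so does the change in $\sigma(W)$. This completes the proof of Proposition B.1. ∎

## C. Proofs of Theorems 1–3 and Corollary 1

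### C.1. Convergence of sample moments

Let $\bar f_b^t$ be the observed mean of $f_i(d_i)$ in block $b$ and arm $t$. If $\|f\|_s$ is bounded for some $s>1$, then

$$\bar f_b^t-\frac1{n_b}\sum_{i\in b}E_*f_i(D_i^t)\xrightarrow{p}0.\tag{C.1}$$

To prove this, first let $f$ be bounded, and put $F=(n_b^t)^{-1}\sum_{i\in b}\mathbb 1(T_i=t)f_i(d_i)$. Its $P_*$-mean is the centering in (C.1). By (C3), $|\Delta_jF|\lesssim(K+1)/n$, so $\operatorname{Var}_*F\lesssim\kappa^2$.

An independent assignment can be converted to one with law $P$ by reversing uniformly chosen assignments in the overfull arm of each block. The expected number of reversals is $O(\sqrt n)$, so the expected absolute change in $F$ is $O(\kappa)$. This proves (C.1) for bounded scores. Clipping a general score at $\pm B$ changes both terms by $O(B^{1-s})$.

By (C5), we may apply (C.1) to outcomes, receipt, covariates, and all their pairwise products. In particular, $\hat{\boldsymbol\beta}-\boldsymbol\beta$ and $\hat{\boldsymbol\gamma}-\boldsymbol\gamma$ are $o_p(1)$, and $\boldsymbol\beta,\boldsymbol\gamma$ are bounded.

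### C.2. Linearization and the CLT

For a score $f$, direct calculation gives

$$\begin{aligned}G(f)&:=\sqrt n\Big[\sum_bq_b(\bar f_b^1-\bar f_b^0)-\frac1n\sum_i\{f_i(D_i^1)-f_i(D_i^0)\}\Big]\\&=\frac1{\sqrt n}\sum_i(T_i-p_i)\Big\{\frac{f_i(D_i^1)}{p_i}+\frac{f_i(D_i^0)}{1-p_i}\Big\}.\end{aligned}$$

By Lemma A.3, the versions $G(Y)$, $G(D)$ and $G(\mathbf x)$ for outcomes, receipt and covariates are $O_p(1)$.

Together with (C.1), this shows that $\hat\pi_{ITT}$ and $\pi_{ITT}(\mathbf T)$ both equal $\pi_*+o_p(1)$. By (C4), $\liminf\pi_*\ge\epsilon$. Likewise $\hat\tau_{10}$ and $\tau_{10}(\mathbf T)$ both equal $\tau_*+o_p(1)$, and $\tau_*$ is bounded. Therefore

$$\begin{aligned}\sqrt n\,\hat\pi_{ITT}\{\hat\tau_{10}-\tau_{10}(\mathbf T)\}&=G(Y)-\tau_{10}(\mathbf T)G(D)-G(\mathbf x)\{\hat{\boldsymbol\beta}-\tau_{10}(\mathbf T)\hat{\boldsymbol\gamma}\}\\&=G(e)+o_p(1).\end{aligned}\tag{C.2}$$

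Block constants do not affect these sums under $P$. Thus $\sqrt n\{\hat\tau_{10}-\tau_{10}(\mathbf T)\}=W_1+W_0+o_p(1)$, where

$$W_1=\frac1{\sqrt n}\sum_i\frac{T_i-p_i}{p_i}R_i(1),\qquad W_0=\frac1{\sqrt n}\sum_i\frac{T_i-p_i}{1-p_i}R_i(0).$$

By (A.1) and the centering of the residuals, each $W_t$ has bounded $P_*$-variance and is uncorrelated with every $Z_b$. We show next that $E_*(W_1+W_0)^2=nV$. Proposition B.1, applied to multiples of $(W_1+W_0)/\sqrt{nV}$, then gives the CLTs in Theorems 1 and 3.

### C.3. The variance and its bound

Define $v_t$ as in (8), with $S_{R,b}^2(t)$ in place of $s_{R,b}^2(t)$. Equation (A.1) gives $E_*W_t^2=nv_t$.

Because $R_i(t)$ does not depend on $T_i$, averaging over $T_i$ and $T_j$ gives

$$E_*[W_1W_0]=\frac1n\sum_iE_*[R_i(1)R_i(0)]+\frac1n\sum_{i\ne j}(1-p_i)p_j\,\theta_i\theta_j\,E_*[\Delta_jD_i^1\,\Delta_iD_j^0].$$

The product $\Delta_jD_i^1\,\Delta_iD_j^0$ is 0 or 1, and it does not depend on $(T_i,T_j)$. By (A.2), it equals 1 exactly when, at $(t_i,t_j)=(0,1)$, person $i$ is a never-taker, person $j$ is an always-taker, and they are rivals. That configuration of $(T_i,T_j)$ has probability $(1-p_i)p_j$. The second term is therefore $\Lambda$.

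Substituting $2R_i(1)R_i(0)=R_i(1)^2+R_i(0)^2-\{R_i(1)-R_i(0)\}^2$ now yields $E_*(W_1+W_0)^2=nV$, with $V$ as in (7). The triangle inequality in $L^2(P_*)$ gives

$$V\le(\sqrt{v_1}+\sqrt{v_0})^2.\tag{C.3}$$

For $h=1$, (C.3) is (6). This calculation places no restriction on $n$ or $K$, so it proves Theorem 2(a).

Finally, $s_{R,b}^2(t)$ is a continuous function of the sample moments and estimated coefficients treated above. Hence $s_{R,b}^2(t)-S_{R,b}^2(t)=o_p(1)$, and $n\hat V_{Block}\ge nV-o_p(1)$ by (C.3). The CLT and (C7) give the coverage statements.

These arguments use the receipt in the denominator only as a bounded score. They apply unchanged to $\bar D_j(\cdot)$, which proves Corollary 1. ∎

## D. Proof of Theorem 4

We take $p=1/2$ except in (d), and let $n$ run through values for which all group sizes are integers. Put $\xi_i=2T_i-1$.

**(a)** Fix a small rational $\delta>0$. Two groups, labeled $+$ and $-$, each contain $(1-\delta)n/2$ persons. Their members have $D_i=t_i$ and $Y_i(0)=Y_i(1)=\pm1$, according to the label. Let $Z_\pm=n^{-1/2}\sum_{i\in\pm}\xi_i$ and $U=2\max(Z_+,Z_-)$.

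The other persons form pairs $k=1,\dots,\delta n/2$. They have $Y_i(0)=0$, and the two members of a pair have $Y_i(1)=1/\delta$ and $-1/\delta$. Pair $k$ is eligible when $U\le z-2k/(n\sqrt\delta)$. A member is treated if and only if eligible and offered.

One offer raises $U$ by at most $4/\sqrt n$. So (C3) holds with $K\le4\sqrt{\delta n}+2$, which is below $c\sqrt n$ for small $\delta$ and large $n$. The complier share is at least $1-\delta$, and $\tau_{10}(\mathbf T)=0$ identically. Condition (C7) holds because, by (A.1), $W_1+W_0$ has $P_*$-covariance $2(1-\delta)/\pi_*$ with $Z_+-Z_-$.

Proposition B.1, applied without interference, gives

$$\Big(Z_+-Z_-,\ Z_++Z_-,\ n^{-1/2}\!\!\sum_{i\in\text{pairs}}\!\xi_iY_i(1)\Big)\xrightarrow{d}\big(\sqrt{1-\delta}\,G_1,\ \sqrt{\delta(1-\delta)}\,G_2,\ \delta^{-1/2}G_3\big),$$

where the $G_l$ are independent standard normals. Jointly with these, $U$ converges to $\sqrt{1-\delta}\,(|G_1|+\sqrt\delta\,G_2)$.

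On $\{U>z\}$ no pair is eligible, and $\hat\tau_{10}/\hat V^{1/2}$ has limit $G_1$. On $\{U<z-\sqrt\delta\}$ every pair is eligible, and the limit is

$$\frac{2\sqrt{1-\delta}\,G_1+\delta^{-1/2}G_3}{\sqrt{4(1-\delta)+2/\delta}}.$$

As $\delta\to0$, the limiting probability of noncoverage on these two events tends to

$$\alpha+(1-\alpha)P(|G_3|>\sqrt2z)>\alpha.$$

A sufficiently small fixed $\delta$ proves the claim.

**(b)** Form groups of five, all of whose members are treated exactly when at least three hold offers. Let $Y_i(d)=s(2d-1)$, where $s=1$ in half the groups and $s=-1$ in the rest.

A group contributes $2sH/\sqrt n$ to $G(Y)$. Here $H=5$, $3$ or $-2$ as the absolute value of its sum of the $\xi_i$ is 5, 3 or 1. These values have $P_*$-probabilities $2/32$, $10/32$ and $20/32$, so $E_*H=0$ and $E_*H^2=55/8$. The groups are independent under $P_*$. Hence $G(Y)$ converges to $N(0,11/2)$, independently of the standardized number of offers, since the signs cancel in the covariance.

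Changing one assignment changes $G(Y)$ and $G(D)$ by $O(n^{-1/2})$. The conditioning argument of B.2 therefore gives the same limit under $P$. The coupling of C.1 gives $G(D)=O_p(1)$, $\hat\pi_{ITT}\to3/8$, $\tau_{10}(\mathbf T)\to0$ and $n\hat\pi_{ITT}^2\hat V\to4$ in probability. By the algebraic identity in (C.2), the variance ratio is $11/8$.

**(c)** Form pairs $(i,j)$ competing for one seat, with $D_j=t_j(1-t_i)$ and $D_i=1-D_j$. Let

$$(Y_i(0),Y_i(1))=(0,2s),\qquad(Y_j(0),Y_j(1))=(2s,6s),$$

where $s=1$ in half the pairs and $s=-1$ in the rest. Then $\pi_*=1/2$, $\tau_*=0$, $\theta_i=4s$ and $\theta_j=8s$. A pair is a rival pair exactly when $(t_i,t_j)=(1,0)$.

The residual $R(1)$ takes each of $\pm4$ with probability $3/8$ and each of $\pm12$ with probability $1/8$. The residual $R(0)$ takes each of $\pm4$ with probability $3/8$ and is otherwise 0. Thus

$$S_R^2(1)=48,\quad S_R^2(0)=12,\quad S^2(\tau_{10})=20,\quad\Lambda=4,\quad nV=108.$$

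Both sides of (6) equal 12. The bound of Aronow et al. (2014) replaces the heterogeneity term by the mean squared difference of the two quantile functions, which is $(16+64)/4=20$. It therefore equals $(96+24-20)/n=100/n$.

**(d)** Use the pairs of (c), with $Y(0)=0$ and $Y(1)=s$ for both members. Put the members $i$ in a block with rate $3/4$ and the members $j$ in a block with rate $1/4$. Then $\pi_*=1/4$ and $\theta=4s$, so $\sum_bq_bS_b^2(\tau_{10})=4$ and $2\Lambda=9$. By (7) and (C.1), $V$ exceeds (9) by $\{5+o_p(1)\}/n$.

**(e)** Give $n/4$ seats to the persons with offers, in the order $1,\dots,n$. Then $K=1$, and the compliers are persons $1,\dots,J$, where $J$ is the position of the $(n/4)$th offer. The normal approximation to the hypergeometric distribution gives $(J-n/2)/\sqrt n\xrightarrow{d}N(0,1/4)$.

Let $Y_i(0)=(-1)^i$. Let $\tau_i=\log n$ for $|i-n/2|\le n^{2/3}$ and $\tau_i=0$ otherwise. Condition (C5) holds for every $r$. With probability tending to one,

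$$\tau_{10}(\mathbf T)=(\log n)\,\frac{J-n/2+\lfloor n^{2/3}\rfloor+1}{J}.$$

After deterministic centering and multiplication by $\sqrt n/\log n$, this converges to $N(0,1)$. By Theorems 1 and 2, the whole confidence interval lies within $O_p(n^{-1/2})$ of $\tau_{10}(\mathbf T)$. Its probability of containing any nonrandom $a_n$ therefore tends to zero. ∎

## E. Proof of Proposition 1

Students outside the study have their assignments fixed at 0. Dropping their coordinates from $\mathbf D$ preserves (C3).

*Admission by priority.* Student-proposing deferred acceptance produces a stable matching for any order of proposals, and all stable matchings enroll the same students (Gale and Shapley, 1962; Roth and Sotomayor, 1990). Run the algorithm with $t_j=0$. If $j$ is enrolled, this is also a complete run for $t_j=1$.

Otherwise, continue the run with the additional schools of $j$. Each proposal either fills a vacancy, which ends the run, or leaves exactly one student rejected. That student continues unless their list is exhausted. The final enrolled set is thus the original set together with $j$, less at most one student. If that student is $j$, the set is unchanged. This is (C3) with $K=1$.

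*Admission by price.* Perturb the values slightly so that the optimal matching is unique for each $\mathbf t$. A small enough perturbation changes none of the enrolled sets. Let $\mathcal M_0$ and $\mathcal M_1$ be optimal for $t_j=0$ and $t_j=1$. Their symmetric difference consists of alternating paths and cycles.

Consider a component that does not have $j$ as an endpoint. The gains from switching $\mathcal M_0$ and $\mathcal M_1$ along it, each under its own objective, sum to zero. Uniqueness requires both gains to be negative, so no such component exists.

The matchings therefore coincide or differ by a single path ending at $j$. In the second case, adding the two strict optimality inequalities shows that $j$ is enrolled only in $\mathcal M_1$. Only the endpoints change status. If the other endpoint is a student, the path has even length, so that student is enrolled only in $\mathcal M_0$. ∎
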